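\documentclass[10pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{natbib}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\np}{\textsc{np}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{\bf\Large Decomposition of Trees with Minimum Disagreement:\\ Exact Integrality Gaps and a 2-Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The square inequalities of Lange and Andres complete the description of the lifted multicut polytope of a path. We ask what they achieve on arbitrary trees, with arbitrary costs on pairs of nodes, when solutions are measured by their disagreement as in correlation clustering. We show that the worst-case integrality gap is exactly $4$. We then introduce fork inequalities, which are supported on subtrees with at most three leaves and reduce this gap to exactly $2$. They yield a polynomial-time $2$-approximation of the minimum disagreement. This factor is optimal under the unique games conjecture, and optimal among linear relaxations of polynomial size. The proofs rest on a totally dual integral (TDI) description, for every rooted tree, of the polyhedron obtained from the lifted multicut polytope by letting the coordinates of incomparable pairs increase.
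\end{abstract}

\section{Introduction}

We consider the tree partition problem of \citet{LA17}. Every pair of nodes of a tree carries a real cost, and the tree is to be cut into components such that the pairs which stay together are as cheap as possible. Pairs of negative cost are \emph{attractive}, and pairs of positive cost are \emph{repulsive}. As is customary in correlation clustering, we measure a decomposition by its \emph{disagreement}, the weight of the attractive pairs it separates plus that of the repulsive pairs it keeps together. This shifts the objective by a constant and makes it non-negative.

\begin{defn}\label{def:problem}
Let $T=(V,E)$ be a tree, and let $P_{uv}$ be its path from $u$ to $v$. Let $X_T$ consist of the vectors $x$, indexed by $\binom V2$, of the form
\[
x_{uv}=1-\prod_{e\in P_{uv}}y_e \qquad\text{with } y\in\{0,1\}^E .
\]
The \emph{lifted multicut polytope} of $T$ is $\Xi_T=\conv X_T$. Given $c\colon\binom V2\to\R$, the \emph{minimum disagreement problem} is to minimize over $X_T$ the function
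\begin{equation}\label{eq:D}
D_c(x)=\sum_{uv\colon c_{uv}<0}|c_{uv}|\,x_{uv}+\sum_{uv\colon c_{uv}>0}c_{uv}\,(1-x_{uv}).
\end{equation}
The \emph{integrality gap} of a family of polytopes $R_T$ with $\Xi_T\subseteq R_T\subseteq[0,1]^{\binom V2}$ is the least $\alpha$ such that $\min_{X_T}D_c\le\alpha\min_{R_T}D_c$ for all $T$ and $c$. It is $\infty$ if there is no such $\alpha$.
\end{defn}

\citet{LA17} discovered the \emph{square inequalities} and proved that, together with some elementary inequalities, they describe $\Xi_T$ if $T$ is a path. On a general tree, the same system says that $x$ looks like a random decomposition along each single path. We ask how far such a vector can be from a random decomposition of the whole tree.

On the one hand, every term of \eqref{eq:D} depends on a single path, so the system treats each term exactly. On the other hand, the distributions on different paths can contradict each other at every branching node, and one might expect the loss to grow with the size of the tree. We show that the loss is bounded, determine its worst case, and find the inequalities that halve it.

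\subsection{Contribution}

In Section~\ref{sec:rep}, we represent a decomposition of a rooted tree by the topmost nodes of its components. We also record that a factor below $2$ is impossible for linear relaxations of polynomial size and, under the unique games conjecture, \np-hard to achieve.

In Section~\ref{sec:geometry}, we introduce the fork inequalities, which contain an exponentially large class of facets of $\Xi_T$ (Theorem~\ref{thm:facets}). With them, we extend the TDI description for paths to a partial dominant of $\Xi_T$ for every rooted tree (Theorem~\ref{thm:tdi}). In particular, the problem is solvable in polynomial time if every repulsive pair consists of a node and one of its ancestors. Our main result (Theorem~\ref{thm:gaps}) is that the integrality gap of the canonical relaxation is
\[
\infty\ \text{ without squares},\qquad 4\ \text{ with squares},\qquad 2\ \text{ with squares and forks}.
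\]
It leads to a deterministic $2$-approximation of the minimum disagreement for all trees and all rational costs (Corollary~\ref{cor:algorithm}). To our knowledge, no constant factor was known in this generality. Appendix~\ref{sec:general} shows that no finite factor is possible, unless $\textsc{p}=\np$, for graphs that become forests when one node is deleted.

\subsection{Notation}

The tree $T$ has $n\ge1$ edges and $m=\binom{n+1}{2}$ pairs of nodes. For any $x\in\R^m$, we put $x_{vv}=0$ and abbreviate $z_{uv}=1-x_{uv}$. Vectors are compared coordinatewise, and $\lambda^+=\max\{\lambda,0\}$.

We fix an arbitrary root $r$ and denote the parent of $v\ne r$ by $p(v)$. We write $a\preceq v$ if $a$ lies on $P_{rv}$, and $a\prec v$ if, in addition, $a\neq v$. A pair $uv$ is \emph{vertical} if $u\prec v$ or $v\prec u$, and \emph{bent} otherwise. Whenever a bent pair $uv$ is under discussion, $b$ denotes the lowest common ancestor of $u$ and $v$. The \emph{top} of a subtree is its node closest to $r$.

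\section{Related Work}

\subsection{Lifted Multicut Polytopes}

These polytopes were introduced for general graphs by \citet{HLA17}. The results of \citet{LA17} on trees and paths are extended by \citet{ADIL23}, who refer to the square inequalities as intersection inequalities and also treat cycles. \citet{ADINZ26} give a TDI description for the analogous node deletion problem on paths. These works concern facets and exact descriptions, whereas we study the quality of the relaxations where they are not exact. \citet{LA17} also point out, by an example, that the triangle inequality of the Boolean quadric polytope \citep{Pad89} has analogues for trees. These are the simplest fork inequalities.

\subsection{Correlation Clustering and Multicuts in Trees}

The disagreement objective is due to \citet{BBC04}. For arbitrary weights and unconstrained partitions, it can be approximated within a logarithmic factor \citep{CGW05,DEFI06}.

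If only the edges of $T$ are attractive, Definition~\ref{def:problem} is the prize-collecting multicut problem in trees. For this case, the factor $2$ is known from \citet{GVY97}, \citet{LS06} and \citet{GNS06}, and \citet{Fuk14} allows node weights as well. These are the results closest to ours. From \citet{LS06} and \citet{GNS06} we take the idea of replacing a repulsive pair by one of its two vertical halves and doubling the fractional solution. Their analysis uses that the cost of a cut is a sum over its edges. An attractive pair at a distance, however, is paid for only once, no matter how many edges of its path are cut. Theorem~\ref{thm:tdi} and Lemma~\ref{lem:doubling} are what allows us to handle such pairs without further loss.

\subsection{Subtree Packing and Labeling}

Partitions of a tree into subtrees can be optimized by a recursion over the tops of the subtrees \citep{BEW86}. \citet{AMW95} show that polytopes of rooted subtrees can be pasted together to an extended formulation. Our proof of Theorem~\ref{thm:tdi} follows this scheme, with a closure problem \citep{Pic76} for each top, and carries it over to integral dual solutions in the original variables.

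If tops are regarded as labels, the fork inequalities bound $x_{uv}$ from below by the total variation distance of two label distributions, as in the relaxations of \citet{CKR00} and \citet{KT02}. Grouping labels into two classes in order to apply a binary inequality is a device of \citet{SJ07}.

\section{Representations and Complexity}\label{sec:rep}

\subsection{Lifted Multicuts along Paths}

For distinct nodes $u,v$, let $u'$ and $v'$ be the neighbors of $u$ and $v$ on $P_{uv}$. The \emph{canonical relaxation} $\Theta^1_T$ of \citet{LA17} consists of all $x\in[0,1]^m$ with
\begin{equation}
x_{u'v}\le x_{uv}\le x_{uu'}+x_{u'v}\qquad\text{whenever }\dist(u,v)\ge2 .
\end{equation}
Let $\Theta^2_T$ consist of those $x\in\Theta^1_T$ that also satisfy the square inequalities
\begin{equation}
x_{uv}+x_{u'v'}\le x_{uv'}+x_{u'v}\qquad\text{whenever }\dist(u,v)\ge3 .
\end{equation}

\begin{fact}[{\citealp[Cor.~1]{LA17}}]\label{fact:path}
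If $P$ is a path, then $\Theta^2_P=\Xi_P$.
\end{fact}

Thus, $x\in\Theta^2_T$ if and only if, for every path $P$ in $T$, the restriction of $x$ to the pairs of nodes of $P$ lies in $\Xi_P$. In particular, $\Theta^2_T$ satisfies every inequality that is valid for $\Xi_T$ and involves only the nodes of one path. For instance, every $x\in\Theta^2_T$ and every bent pair $uv$ satisfy
\begin{equation}\label{eq:halves}
\max\{x_{bu},x_{bv}\}\le x_{uv}\le x_{bu}+x_{bv}.
\end{equation}

\subsection{Tops of Components}

For $a,v\in V$, we define an affine function of $x\in\R^m$ by
\[
t_{av}=\begin{cases}
z_{rv} & \text{if } a=r,\\
z_{av}-z_{p(a)v} & \text{if } r\prec a\preceq v,\\
0 & \text{otherwise.}
\end{cases}
\]
It depends only on the coordinates of vertical pairs. By telescoping,
\begin{equation}\label{eq:telescope}
z_{sv}=\sum_{a\preceq s}t_{av}\quad\text{for all } s\preceq v,\qquad\text{and in particular}\qquad\sum_{a\in V}t_{av}=1 .
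\end{equation}
For $x\in X_T$, the value $t_{av}$ is $1$ if $a$ is the top of the component of $v$, and $0$ otherwise. If this top is not $v$ itself, the component also contains $p(v)$. Hence, the following inequalities are valid for $\Xi_T$:
\begin{align}
0&\le t_{av} &&\forall a\preceq v,\label{eq:nonneg}\\
t_{av}&\le t_{a\,p(v)} &&\forall a\prec v.\label{eq:mono}
\end{align}
Each of them involves only nodes of $P_{rv}$, so they hold on $\Theta^2_T$ as well.

\subsection{Complexity}

Stars encode vertex covers, as observed by \citet{GVY97}. Therefore, two known lower bounds carry over.

\begin{fact}\label{fact:vc}
Let $0<\varepsilon<1$.
\begin{enumerate}
\item[(a)] \citep{KR08} Under the unique games conjecture, it is \np-hard to approximate a minimum vertex cover within $2-\varepsilon$.
\item[(b)] \citep{BFPS19} For every polynomial $q$, there is a graph $H$, say on $k$ nodes, with the following property. Let $R\subseteq\R^k$ contain the incidence vectors of all vertex covers of $H$ and be a projection of a polyhedron with at most $q(k)$ inequalities. Then there are weights $\omega\ge0$ for which every vertex cover weighs more than $(2-\varepsilon)\min_{\xi\in R}\omega^\top\xi$.
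\end{enumerate}
\end{fact}

\begin{lem}\label{lem:hardness}
Under the unique games conjecture, it is \np-hard to approximate the minimum disagreement within any constant below $2$, even on stars. Unconditionally, every family $R_T$ with extended formulations of polynomial size has integrality gap at least $2$.
\end{lem}

\begin{proof}
Given a graph $H$ with node weights $\omega\ge0$, let $T$ be the star with center $0$ whose leaves are the nodes of $H$. Put $c_{0v}=-\omega_v$, put $c_{uv}=\max_s\omega_s$ for the edges $uv$ of $H$, and let all other costs be zero. Cutting off the nodes of a cover gives a disagreement equal to its weight. Conversely, the leaves cut off by a decomposition, together with one end of each edge they leave uncovered, form a cover whose weight is at most the disagreement. The first claim now follows from Fact~\ref{fact:vc}(a).

For the second claim, add to $R_T$ the equations $x_{uv}=1$ for the edges of $H$, and project onto the coordinates $x_{0v}$. The resulting polytope $R$ contains all covers, and $\min_{\xi\in R}\omega^\top\xi\ge\min_{R_T}D_c$. Apply Fact~\ref{fact:vc}(b).
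\end{proof}

A recent preprint \citep{OAI26} announces Fact~\ref{fact:vc}(a) without the conjecture. This would make the first claim unconditional too; we do not rely on it.

\section{Polyhedral Geometry}\label{sec:geometry}

In this section, we compare the tops of two nodes in different branches. This leads to new facets, to a TDI system and finally to the integrality gaps. The longer proofs are collected in Appendix~\ref{sec:proofs}.

\begin{figure}
\centering
\begin{tikzpicture}[scale=0.75,>=stealth,
 nd/.style={circle,draw,fill=white,inner sep=0pt,minimum size=5pt},
 lf/.style={rectangle,draw,fill=white,inner sep=0pt,minimum size=5pt}]
\node[nd,label=left:{$r$}] (r) at (0,3) {};
\node[nd,fill=black] (a1) at (0,2.3) {};
\node[nd] (a2) at (0,1.6) {};
\node[nd,fill=black,label=left:{$b$}] (b) at (0,0.9) {};
\node[nd,label=left:{$u$}] (u) at (-1,0) {};
\node[nd,label=right:{$v$}] (v) at (1,0) {};
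\draw[thick] (r)--(a1)--(a2)--(b)--(u);
\draw[thick] (b)--(v);
\draw[blue] (u) to[bend right=30] (v);
\foreach \i/\px/\py/\qx/\qy in {0/8/3/9.2/3, 1/6/1.8/7.2/1.8, 2/10/1.8/8.8/1.8, 3/5/0.6/5/-0.3, 4/7/0.6/7/-0.3, 5/9/0.6/9/-0.3, 6/11/0.6/11/-0.3}{
 \node[nd] (n\i) at (\px,\py) {};
 \node[lf] (l\i) at (\qx,\qy) {};
 \draw[->,thick] (l\i)--(n\i);}
\foreach \i/\j in {0/1,0/2,1/3,1/4,2/5,2/6}{\draw[->,thick] (n\i)--(n\j);}
\draw[blue] (l1) to[bend right=30] (l2);
\end{tikzpicture}
\caption{Left: the support of a fork inequality, with the nodes of $A$ filled. Right: the oriented tree behind the lower bound $4$, for $h=2$. The path between the two leaves joined by the thin curve changes direction three times.}
\label{fig:trees}
\end{figure}

\subsection{Fork Facets}

\begin{defn}
Let $uv$ be a bent pair, and let $A\subseteq\{a\mid a\preceq b\}$ (cf.\ Fig.~\ref{fig:trees}). The associated \emph{fork inequality} is
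\begin{equation}\label{eq:fork}
z_{uv}\le\sum_{a\in A}t_{au}+\sum_{a\preceq b,\ a\notin A}t_{av}.
\end{equation}
It is \emph{proper} if $\emptyset\ne A\ne\{a\mid a\preceq b\}$. We write $\Theta^3_T$ for the set of all $x\in\Theta^2_T$ that satisfy the fork inequalities for the root $r$.
\end{defn}

The two improper choices of $A$ give the left inequality of \eqref{eq:halves}. The choice $A=\{a\mid s\prec a\preceq b\}$ with $s\prec b$ gives $x_{bu}+x_{sv}\le x_{su}+x_{uv}$, the triangle inequality noted by \citet{LA17}. In general, membership in $A$ may alternate arbitrarily along $P_{rb}$.

\begin{thm}\label{thm:facets}
All fork inequalities are valid for $\Xi_T$, and every proper one defines a facet. For a fixed bent pair, different proper choices of $A$ give different facets.
\end{thm}

For example, a path of length $n-2\ge1$ with two leaves attached to one end has $2^{n-1}-2$ such facets when rooted at the other end. Nevertheless, all fork inequalities of a pair $uv$ together are equivalent to
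\begin{equation}\label{eq:forkmin}
z_{uv}\le\sum_{a\preceq b}\min\{t_{au},t_{av}\}.
\end{equation}
Hence, they can be separated with $O(n^3)$ arithmetic operations in total. One auxiliary variable for each minimum gives an extended formulation of $\Theta^3_T$ of size $O(n^3)$.

\subsection{TDI Description for Rooted Trees}

Let $Q_T\subseteq\R^m$ be the polyhedron defined by \eqref{eq:nonneg}, \eqref{eq:mono} and \eqref{eq:fork}. Let $C_T$ be the cone of non-negative vectors that vanish on all vertical pairs. Recall that a linear system is TDI if every integral objective with a finite optimum admits an integral optimal dual solution \citep{Sch86}.

\begin{thm}\label{thm:tdi}
For every rooted tree, the system \eqref{eq:nonneg}, \eqref{eq:mono}, \eqref{eq:fork} is TDI, and $Q_T=\Xi_T+C_T$.
\end{thm}

\begin{cor}\label{cor:vertical}
If $c$ is rational and all repulsive pairs are vertical, then $\min_{\Theta^3_T}D_c=\min_{X_T}D_c$, and an optimal decomposition can be found by $n+1$ minimum cut computations.
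\end{cor}

\begin{rem}
A path rooted at one of its ends has no bent pairs. In this case, $Q_T=\Xi_T$, and the system is that of \citet{LA17} up to redundant inequalities.
\end{rem}

\subsection{Rounding}

Repulsive bent pairs are beyond the reach of Theorem~\ref{thm:tdi}. To deal with them, we double all probabilities of separation. The following lemma states that this can be done consistently.

\begin{lem}\label{lem:doubling}
If $x\in Q_T$, then the vector $\hat x$ with $\hat x_{uv}=\min\{1,2x_{uv}\}$ lies in $Q_T$.
\end{lem}

\begin{thm}\label{thm:rounding}
For every $x\in\Theta^2_T$, there is an $x^*\in\Xi_T$ with $x\le x^*\le4x$. For every $x\in\Theta^3_T$, there is an $x^*\in\Xi_T$ with $x\le x^*\le2x$. In both cases, $x^*$ can be chosen to agree with $\hat x$ on all vertical pairs.
\end{thm}

\begin{proof}
Let $x\in\Theta^3_T$. Then $x\in Q_T$, so $\hat x\in\Xi_T+C_T$ by Lemma~\ref{lem:doubling} and Theorem~\ref{thm:tdi}. Thus, some $x^*\in\Xi_T$ satisfies $x^*\le\hat x\le2x$ and agrees with $\hat x\ge x$ on the vertical pairs. For a bent pair $uv$, named such that $x_{bu}\ge x_{bv}$, we apply \eqref{eq:halves} to $x^*$ and to $x$ and obtain
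\begin{equation}\label{eq:lower}
x^*_{uv}\ge x^*_{bu}=\min\{1,2x_{bu}\}\ge\min\{1,x_{bu}+x_{bv}\}\ge x_{uv}.
\end{equation}

Now let $x\in\Theta^2_T$. Raising the coordinates of all bent pairs to $1$ gives a point of $Q_T$, because the left side of \eqref{eq:fork} becomes zero. Lemma~\ref{lem:doubling} and Theorem~\ref{thm:tdi}, applied to this point, again yield an $x^*\in\Xi_T$ that agrees with $\hat x$ on the vertical pairs. For a bent pair, \eqref{eq:lower} still holds, and \eqref{eq:halves} gives
\[
x^*_{uv}\le x^*_{bu}+x^*_{bv}\le2x_{bu}+2x_{bv}\le4x_{uv}.\qedhere
\]
\end{proof}

\subsection{Exact Integrality Gaps}

We complement Theorem~\ref{thm:rounding} with three families of instances. The second one orients the tree and counts changes of direction along paths (cf.\ Fig.~\ref{fig:trees}).

\begin{lem}\label{lem:examples}
For every integer $h\ge2$, the following hold.
\begin{enumerate}
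\item[(a)] There is an instance on a path with $2h$ edges with $\min_{X_T}D_c\ge1$ and $\min_{\Theta^1_T}D_c\le2/(h+1)$.
\item[(b)] There is an instance with $\min_{X_T}D_c\ge h-1$ and $\min_{\Theta^2_T}D_c\le(h+1)/4$.
\item[(c)] There is an instance on a star with $\min_{X_T}D_c\ge h-1$ and, for every root, $\min_{\Theta^3_T}D_c\le h/2$.
\end{enumerate}
\end{lem}

We can now answer the question from the introduction.

\begin{thm}\label{thm:gaps}
For the minimum disagreement problem on trees, the integrality gaps of $\Theta^1_T$, $\Theta^2_T$ and $\Theta^3_T$ are $\infty$, $4$ and $2$, respectively. The last value does not depend on how the roots are chosen.
\end{thm}

\begin{proof}
If $x\in[0,1]^m$, $\alpha\ge1$ and $x\le x^*\le\alpha x$, then $D_c(x^*)\le\alpha D_c(x)$, term by term. Since $D_c$ is affine, Theorem~\ref{thm:rounding} gives the upper bounds. The lower bounds follow from Lemma~\ref{lem:examples} as $h\to\infty$.
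\end{proof}

\begin{cor}\label{cor:algorithm}
Given a tree and rational costs, a decomposition whose disagreement is at most twice the minimum can be found deterministically in polynomial time.
\end{cor}

\begin{proof}
Compute a minimizer $x$ of $D_c$ over $\Theta^3_T$ by linear programming. Name each repulsive bent pair $uv$ such that $x_{bu}\ge x_{bv}$, and replace its term $c_{uv}(1-\xi_{uv})$ in $D_c(\xi)$ by $c_{uv}(1-\xi_{bu})$. The resulting function $D'$ satisfies $D'\ge D_c$ on $X_T$, by \eqref{eq:halves}. Up to an additive constant, it is the objective of an instance without repulsive bent pairs, so we can minimize it over $X_T$ by Corollary~\ref{cor:vertical}. The minimum is at most $D'(x^*)$, where $x^*$ is taken from Theorem~\ref{thm:rounding}. Finally, $D'(x^*)\le2D_c(x)$, because $x\le x^*\le2x$ and, by \eqref{eq:lower}, $x^*_{bu}\ge x_{uv}$ for each replaced term.
\end{proof}

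\begin{rem}
Fix $k\ge2$, and consider the relaxation by \emph{all} valid inequalities whose nodes lie in a subtree with at most $k$ leaves. For $k=2$, this is $\Theta^2_T$, with gap $4$. For every $k\ge3$, the gap is exactly $2$: the relaxation is contained in $\Theta^3_T$, and on stars it has polynomial size, so the proof of Lemma~\ref{lem:hardness} applies.
\end{rem}

\section{Conclusion}

We have shown that consistency along paths, as expressed by the square inequalities, determines the minimum disagreement on any tree up to a factor of $4$, and that this factor is tight. Fork inequalities reduce it to $2$, which no linear relaxation of polynomial size can improve. They also extend the TDI description for paths to a partial dominant of the lifted multicut polytope of every rooted tree. We leave open the exact gap, between $2$ and $4$, of the relaxation that uses only the squares and the forks of triangle type.

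\appendix

\section{Proofs for Section~\ref{sec:geometry}}\label{sec:proofs}

\paragraph{Proof of Theorem~\ref{thm:facets}.}
Let $x\in X_T$ correspond to $y\in\{0,1\}^E$. Put $I=z_{bu}$, $J=z_{bv}$ and $K=\sum_{a\in A}t_{ab}$, so that $K$ indicates whether the top of the component of $b$ lies in $A$. We have $z_{uv}=IJ$, and $t_{au}=I\,t_{ab}$ and $t_{av}=J\,t_{ab}$ for $a\preceq b$. Hence, the slack of \eqref{eq:fork} is
\[
\sigma=KI+(1-K)J-IJ=I(1-J)K+(1-I)J(1-K).
\]
It equals $1$ if $(I,J,K)$ is $(1,0,1)$ or $(0,1,0)$, and $0$ otherwise. This proves validity.

Suppose the inequality is proper. Let $E_1$ and $E_2$ be the edge sets of the branches at $b$ that contain $u$ and $v$, each including its edge at $b$. Let $E_3$ consist of the remaining edges. Then $I$, $J$ and $K$ depend only on the restrictions of $y$ to $E_1$, $E_2$ and $E_3$, respectively. Each of them takes both values; for $K$, this holds because every $a\preceq b$ can be the top of the component of $b$.

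Let $f$ be an affine function of $x$ that vanishes at all points of $X_T$ with $\sigma=0$. We regard $f$ as a function of the three restrictions of $y$. No path has edges in all of $E_1,E_2,E_3$, so $f$ is a sum of functions each of which ignores one of its three arguments. Consequently,
\[
\sum_{i,j,k\in\{0,1\}}(-1)^{i+j+k}f(\alpha_i,\beta_j,\gamma_k)=0
\]
for all $\alpha_0,\alpha_1\in\{0,1\}^{E_1}$, $\beta_0,\beta_1\in\{0,1\}^{E_2}$ and $\gamma_0,\gamma_1\in\{0,1\}^{E_3}$. Choose these arbitrarily subject to $I(\alpha_i)=i$, $J(\beta_j)=j$ and $K(\gamma_k)=k$. Six of the eight terms vanish, and we are left with
\[
f(\alpha_1,\beta_0,\gamma_1)=f(\alpha_0,\beta_1,\gamma_0).
\]
The arguments on the two sides can be chosen independently. Therefore, $f$ is constant on the points with $\sigma=1$, that is, $f$ is a multiple of $\sigma$ on $X_T$. So the face $\sigma=0$, which is neither empty nor all of $\Xi_T$, has codimension one.

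Finally, a decomposition with $I=1$ and $J=0$ lies on this face precisely if the top of the component of $b$ is not in $A$. Thus, the face determines $A$. \qed

\paragraph{Proof of Theorem~\ref{thm:tdi}.}
The system is valid for $\Xi_T$. Increasing the coordinate of a bent pair only decreases the left side of \eqref{eq:fork}, so $\Xi_T+C_T\subseteq Q_T$.

Let $w\in\Z^m$, and consider the maximization of $w^\top z=\sum_{uv}w_{uv}(1-x_{uv})$. If $w_{uv}<0$ for some bent pair, this objective is unbounded on both polyhedra. So assume $w_{uv}\ge0$ for all bent pairs. We construct an integer $\Pi$ such that
\begin{enumerate}
\item[(i)] $w^\top z=\Pi$ for some $x\in X_T$, and
\item[(ii)] the affine function $\Pi-w^\top z$ on $\R^m$ is a non-negative integral combination of the slacks of \eqref{eq:nonneg}, \eqref{eq:mono} and \eqref{eq:fork}.
\end{enumerate}
Then $\Pi$ is the maximum over both polyhedra, and the multipliers in (ii) are an integral optimal dual solution. Hence, the system is TDI. Moreover, two rational polyhedra with the same supremum for every integral objective are equal.

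\emph{Step 1: the primal solution.}
We identify subtrees with their node sets and write $w(S)=\sum_{\{u,v\}\subseteq S}w_{uv}$ and $\pi(S)=\sum_{v\in S}\pi_v$. From the leaves to the root, define integers
\begin{equation}\label{eq:pi}
\pi_a=\max\bigl\{w(S)-\pi(S\setminus\{a\})\bigm| S\text{ is a subtree with top }a\bigr\},
\end{equation}
and let $S_a$ attain the maximum. Then $w(S)\le\pi(S)$ for every subtree $S$, with equality for each $S_a$. Take $S_r$ as a component, then $S_a$ for the top $a$ of each component of $T-S_r$, and so on. This gives a decomposition of value $\Pi:=\pi(V)$, which proves (i).

\emph{Step 2: multipliers for one top.}
Fix $a\in V$. Let $V_a=\{v\mid a\preceq v\}$, let $B_a$ be the set of bent pairs within $V_a$, and put $g_{av}=\sum_{s\colon a\preceq s\prec v}w_{sv}$ for $v\in V_a$. Every subtree $S$ with top $a$ satisfies
\begin{equation}\label{eq:wS}
w(S)=\sum_{v\in S}g_{av}+\sum_{uv\in B_a\colon u,v\in S}w_{uv}.
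\end{equation}
In new variables $\tau\in\R^{V_a}$ and $\zeta\in\R^{B_a}$, consider the cone
\begin{equation}\label{eq:cone}
\tau_v\ge0\quad(v\in V_a),\qquad
\tau_{p(v)}-\tau_v\ge0\quad(a\prec v),\qquad
\tau_u-\zeta_{uv}\ge0,\ \ \tau_v-\zeta_{uv}\ge0\quad(uv\in B_a)
\end{equation}
and the linear form
\[
L_a(\tau,\zeta)=\sum_{v\in V_a}(\pi_v-g_{av})\,\tau_v-\sum_{uv\in B_a}w_{uv}\,\zeta_{uv}.
\]
We claim that $L_a\ge0$ on the cone. As $w\ge0$ on $B_a$, we may assume $\zeta_{uv}=\min\{\tau_u,\tau_v\}$. For $\theta\ge0$, the set $S(\theta)=\{v\in V_a\mid\tau_v>\theta\}$ is empty or a subtree with top $a$. By \eqref{eq:wS},
\[
L_a(\tau,\zeta)=\int_0^\infty\bigl(\pi(S(\theta))-w(S(\theta))\bigr)\,d\theta\ge0 .
\]
By Farkas' lemma, $L_a$ is a non-negative combination of the left sides in \eqref{eq:cone}. Each of these has at most one coefficient $+1$, at most one coefficient $-1$ and no other non-zero coefficient. So the matrix of \eqref{eq:cone} is totally unimodular, and since $L_a$ has integral coefficients, the multipliers can be chosen integral \citep[Ch.~19]{Sch86}.

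Let $\mu^a_{u,v}$ and $\mu^a_{v,u}$ be the multipliers of $\tau_u-\zeta_{uv}$ and $\tau_v-\zeta_{uv}$. Comparing the coefficients of $\zeta_{uv}$ gives $\mu^a_{u,v}+\mu^a_{v,u}=w_{uv}$. Substituting $\tau_v=t_{av}$ and $\zeta=0$ into the identity of linear forms gives
\begin{equation}\label{eq:onetop}
\sum_{v\in V_a}(\pi_v-g_{av})\,t_{av}=N_a+\sum_{uv\in B_a}\bigl(\mu^a_{u,v}\,t_{au}+\mu^a_{v,u}\,t_{av}\bigr),
\end{equation}
where $N_a$ is a non-negative integral combination of slacks of \eqref{eq:nonneg} and \eqref{eq:mono}.

\emph{Step 3: summation over all tops.}
By \eqref{eq:telescope}, we have $\sum_a\sum_{v\in V_a}\pi_vt_{av}=\Pi$ and
\[
\sum_a\sum_{v\in V_a}g_{av}\,t_{av}=\sum_{s\prec v}w_{sv}\sum_{a\preceq s}t_{av}=\sum_{s\prec v}w_{sv}\,z_{sv}.
\]
A bent pair $uv$ belongs to $B_a$ if and only if $a\preceq b$. Hence, summing \eqref{eq:onetop} over $a$ and subtracting $\sum_{uv\text{ bent}}w_{uv}z_{uv}$ yields
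\[
\Pi-w^\top z=\sum_aN_a+\sum_{uv\text{ bent}}\Bigl[\,\sum_{a\preceq b}\bigl(\mu^a_{u,v}\,t_{au}+\mu^a_{v,u}\,t_{av}\bigr)-w_{uv}\,z_{uv}\Bigr].
\]
For a bent pair $uv$ and $j=1,\dots,w_{uv}$, put $A_j=\{a\preceq b\mid\mu^a_{u,v}\ge j\}$. Each $a\preceq b$ lies in exactly $\mu^a_{u,v}$ of these sets and outside exactly $\mu^a_{v,u}$ of them. Therefore, the bracket is the sum of the slacks of the fork inequalities for $A_1,\dots,A_{w_{uv}}$. This proves (ii). \qed

\paragraph{Proof of Corollary~\ref{cor:vertical}.}
After scaling, $w=-c$ is integral and non-negative on bent pairs, and minimizing $D_c$ means maximizing $w^\top z$. As $\Xi_T\subseteq\Theta^3_T\subseteq Q_T$, the first claim follows from (i) and (ii) above.

Step~1 constructs an optimal decomposition from solutions of the $n+1$ problems \eqref{eq:pi}. By \eqref{eq:wS}, each of these is a maximum weight closure problem. Its items are the nodes $v\in V_a\setminus\{a\}$, of weight $g_{av}-\pi_v$, and the pairs $uv\in B_a$, of weight $w_{uv}\ge0$. A node requires its parent, unless this is $a$, and a pair requires both its nodes. Such a problem reduces to one minimum cut \citep{Pic76}. The numbers $\pi_a$ have polynomial size, because $\pi(V_a)$ is the optimal value for the subtree $V_a$. \qed

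\paragraph{Proof of Lemma~\ref{lem:doubling}.}
Let $\hat z$ and $\hat t$ be the values of $z$ and $t$ at $\hat x$, and put $\varphi(\lambda)=\min\{1,2\lambda\}$. For $a\preceq v$, the sum $x_{av}+t_{av}$ equals $x_{p(a)v}$ if $a\ne r$, and $1$ if $a=r$. Since $\varphi(0)=0$, $\varphi(1)=1$ and $t_{av}\ge0$, we obtain
\begin{equation}\label{eq:that}
\hat t_{av}=\varphi(x_{av}+t_{av})-\varphi(x_{av})=\min\{2t_{av},\,\hat z_{av}\}.
\end{equation}
In words, the distribution of the top of $v$ is restricted to the half of its mass closest to $v$, and then doubled.

As $\hat z\ge0$, \eqref{eq:that} shows that $\hat x$ satisfies \eqref{eq:nonneg}. Let $a\prec v$. By \eqref{eq:telescope} and \eqref{eq:mono}, we have $z_{av}\le z_{a\,p(v)}$, and hence $\hat z_{av}\le\hat z_{a\,p(v)}$. Together with $t_{av}\le t_{a\,p(v)}$ and \eqref{eq:that}, this shows that $\hat x$ satisfies \eqref{eq:mono}.

It remains to verify \eqref{eq:forkmin} for a bent pair $uv$. The vectors $(t_{au})_{a\in V}$ and $(t_{av})_{a\in V}$ are probability distributions, and both can be positive at $a$ only if $a\preceq b$. So \eqref{eq:forkmin} says that $x_{uv}\ge\delta$, where
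\[
\delta=1-\sum_{a\in V}\min\{t_{au},t_{av}\}=\sum_{a\in V}(t_{au}-t_{av})^+=\sum_{a\in V}(t_{av}-t_{au})^+ .
\]
Define $\hat\delta$ from $\hat t$ in the same way. We need $\hat x_{uv}\ge\hat\delta$. Since $\hat\delta\le1$, it suffices to show $\hat\delta\le2\delta$.

Call a node $a$ \emph{bad for $u$} if $\hat t_{au}-\hat t_{av}>2(t_{au}-t_{av})^+$, and define \emph{bad for $v$} symmetrically. Let $a$ be bad for $u$. Then $\hat t_{au}>\hat t_{av}\ge0$, so $a\preceq u$. From $\hat t_{au}\le2t_{au}$, we also get $\hat t_{av}<2t_{av}$. Hence $a\preceq v$, and $\hat t_{av}=\hat z_{av}$ by \eqref{eq:that}. Now \eqref{eq:telescope}, applied to $\hat x$, gives $\hat t_{sv}=0$ for all $s\prec a$. Altogether, $a\preceq b$, and $\hat t_{sv}\le\hat t_{su}$ for all $s\preceq a$. In particular, no node $s\preceq a$ is bad for $v$.

The same holds with $u$ and $v$ exchanged. As the nodes $a\preceq b$ are linearly ordered, there cannot be both a node that is bad for $u$ and a node that is bad for $v$. Say that none is bad for $u$. Then
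\[
\hat\delta=\sum_{a\in V}(\hat t_{au}-\hat t_{av})^+\le2\sum_{a\in V}(t_{au}-t_{av})^+=2\delta ,
\]
as required. \qed

\paragraph{Proof of Lemma~\ref{lem:examples}.}
All costs that are not specified are zero.

(a) Let $T$ be the path with nodes $-h,\dots,h$, and put $c_{-h,h}=1$ and $c_{-h,0}=c_{0,h}=-1$. Every decomposition disagrees with at least one of these three pairs. For $i<j$, put
\[
x_{ij}=\frac{1+(\min\{-i,j\})^+}{h+1}.
\]
Every edge has the value $1/(h+1)$, and extending a subpath by one edge increases its value by $0$ or $1/(h+1)$. Moreover, $x_{-h,h}=1$. Hence $x\in\Theta^1_T$, and $D_c(x)=2/(h+1)$.

(b) Let $F$ be the complete $h$-ary tree of height $h$. We obtain $T$ by attaching a new leaf $\bar v$ to every node $v$ of $F$. For distinct siblings $u,v$ in $F$, put $c_{\bar u\bar v}=h+1$. For each of the $h^h$ nodes $\ell$ of depth $h$ in $F$ and each $v$ on the path from the root of $F$ to $\ell$, including both ends, put $c_{\bar v\ell}=-h^{-h}$. The attractive pairs have total weight $h+1$.

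Orient the edges of $F$ away from its root, and every new edge from $\bar v$ to $v$ (cf.\ Fig.~\ref{fig:trees}). The edges of a path split into \emph{runs}, that is, maximal directed subpaths. Let $\rho_{uv}$ be the number of runs of $P_{uv}$, and put $x=\rho/4$. A path in $F$ has at most two runs, and a path in $T$ has at most two further edges, so $\rho\le4$.

Given a path $P$ in $T$, draw $j\in\{1,2,3,4\}$ uniformly and cut all edges of the $j$-th run of $P$, or no edge if there is no such run. A subpath $P_{uv}$ shares edges with exactly $\rho_{uv}$ runs of $P$, so $u$ and $v$ are separated with probability $x_{uv}$. Thus, the restriction of $x$ to $P$ lies in $\Xi_P$, and $x\in\Theta^2_T$. Attractive pairs have one run. Repulsive pairs have four, as their paths have the form $\bar u\to u\leftarrow s\to v\leftarrow\bar v$. Hence $D_c(x)=(h+1)/4$.

Now consider any decomposition. If it keeps a repulsive pair together, its disagreement is at least $h+1$. Otherwise, call a non-root node $v$ of $F$ \emph{special} if $\bar v$ lies in the component of the parent of $v$ in $F$. Every node of $F$ has at most one special child. Draw a node $\ell$ of depth $h$ in $F$ uniformly. Each of the $h$ non-root nodes on the path from the root to $\ell$ is special with probability at most $1/h$, so the expected number of special nodes on this path is at most $1$.

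Let $M$ be the set of nodes $v$ on this path for which $\bar v$ lies in the component of $\ell$. This component contains the entire path from the highest node of $M$ to $\ell$, so all other nodes of $M$ are special. Therefore, the expectation of $|M|$ is at most $2$. This expectation is exactly the weight of the attractive pairs kept together, so the disagreement is at least $(h+1)-2=h-1$.

(c) Let $T$ be the star with center $0$ and $h$ leaves. For distinct leaves $u,v$, put $c_{0v}=-1$ and $c_{uv}=1$. A decomposition that keeps $j$ edges has disagreement $h-j+\binom j2\ge h-1$. Put $x_{0v}=1/2$ and $x_{uv}=1$, so that $D_c(x)=h/2$. On each path of length two, $x$ is realized by cutting one of the two edges at random. Hence $x\in\Theta^2_T$. For any root, a bent pair consists of two leaves and has $z_{uv}=0$, so \eqref{eq:fork} follows from \eqref{eq:nonneg}. Thus $x\in\Theta^3_T$. \qed

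\section{Disagreement on General Graphs}\label{sec:general}

A decomposition of a general graph $G$ is a partition of its nodes into connected sets, and its disagreement is defined as in \eqref{eq:D}. \citet{HLA17} show that it is \np-complete to decide whether prescribed joins and cuts are consistent with some decomposition. The following variant shows how little room there is for extending Corollary~\ref{cor:algorithm}.

\begin{lem}
It is \np-hard to decide whether the minimum disagreement is zero, even if $G$ becomes a forest when one node is deleted.
\end{lem}

\begin{proof}
We reduce from the $3$-colorability of a graph $H$. Let $G$ have a node $r$ and, for each node $i$ of $H$, a node $s_i$ and three nodes $(i,1),(i,2),(i,3)$, each of the three being adjacent to both $r$ and $s_i$. Then $G-r$ is a forest of stars. Let the pairs $rs_i$ be attractive. Let the pairs $\{(i,k),(j,k)\}$ be repulsive for all edges $ij$ of $H$ and $k\in\{1,2,3\}$. All other costs are zero.

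If the disagreement is zero, the component of $r$ contains every $s_i$, and hence some node $(i,k_i)$ for every $i$. The map $i\mapsto k_i$ is then a proper coloring. Conversely, given a proper coloring, let $r$, all $s_i$ and all $(i,k_i)$ form one component, and let the other nodes be singletons. This decomposition has disagreement zero.
\end{proof}

\end{document}
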